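# A Leave-One-Out Proof for Reward Learning from Best-of-$N$ Preference Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$N$ preference data pairs the best of $N$ sampled responses with a random or a worst response from the same pool. Pukdee, Balcan and Ravikumar (2026b) proved that, over a bounded convex class, the Bradley–Terry minimizer for such data approaches the minimizer for data with an independently drawn rejected response. The rate is $O(1/N)$ for Best-vs-Random and geometric for Best-vs-Worst. Their proof computes the probability mass functions of the four sampling schemes and compares them. We give a short proof that computes none of them. It rests on the fact that deleting one draw from a sample changes the maximum only if that draw beats all the others. The constants are explicit, and the Best-vs-Random constant no longer depends on the base distribution. We also give short derivations of the closed-form reward targets, their margins, and the accuracy bound.

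## 1 Introduction

Reward models are often trained on comparisons extracted from a pool of $N$ sampled responses. The chosen and rejected responses are then dependent, because they come from the same pool. Were they independent, the optimal Bradley–Terry (BT) reward would be the logarithm of the ratio of their distributions.

Pukdee, Balcan and Ravikumar (2026b), henceforth PBR, show that this dependence matters little when $N$ is large. Their convergence theorem (Theorems 4.8 and 4.9 there) links the schemes used in practice to the independent schemes studied in the rest of their theory. Its proof uses five lemmas and two propositions. These involve exact mass functions, inclusion–exclusion, telescoping double sums, a Riemann-sum estimate, and lower bounds on four normalizing constants. We ask two questions.

1. Can the convergence be read directly from the sampling procedure?
2. Must the Best-vs-Random bound depend on the base distribution?

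**Contributions.**

1. *Coupling:* We generate a Best-vs-Random pair and its independent counterpart from the same $N+1$ draws. Among $N+1$ equally likely events, two cover every disagreement, and the other $N-1$ force agreement. This bounds the total variation distance by $2/(N+1)$ for every base distribution. Best-vs-Worst needs only a union bound.
2. *Stability:* One inequality, obtained from the two first-order optimality conditions, transfers these bounds to the minimizers.
3. *Targets and accuracy:* We also derive PBR's identification, margin and accuracy results in a few lines each. These derivations streamline known arguments, and the convergence proof does not use them.

The entire proof of the convergence theorem is in Appendix A.2. It invokes no earlier result on preference learning.

## 2 Related work

**Best-of-$N$ Sampling.** Beirami et al. (2025) give the mass function of the Best-of-$N$ policy and prove that its win rate against the base policy is at most $N/(N+1)$. Gui et al. (2024) obtain that value in the continuous setting. Beirami et al. motivate their bound by drawing $N+1$ samples and assigning one to the base policy, which is the closest precedent for our coupling. Leave-one-out symmetry is classical in learning theory (Haussler et al., 1994), and bounding total variation by a coupling is standard (Lindvall, 1992). What we add is the representation of both preference schemes as deletions from one sample, in a form that survives the removal of collisions.

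**Learning from Preference Data.** Pukdee et al. (2026a) show that BT learning recovers a log density ratio when the two responses are conditionally independent. They also bound accuracy through margin and connectivity, and Appendix B follows their outline. Apart from the improvements we point out, the Best-of-$N$ results reproved here are due to PBR, and we know of no other proof of their convergence theorem. Our stability step is the usual argument for strongly monotone variational inequalities (Kinderlehrer and Stampacchia, 1980).

## 3 Problem Setup

We work in the setting of PBR. The context space $\mathcal X$ and the outcome space $\mathcal Y$ are finite, and $N\ge2$. Contexts are drawn from a fixed distribution of full support. The latent reward $r^*(x,\cdot)$ has no ties, so it orders the outcomes. Inequalities, maxima and minima of outcomes refer to this order.

When $x$ is fixed, we write $p(y)=P_{\rm base}(y\mid x)$ for the base distribution. We write $P_{\rm BoN}$ and $P_{\rm WoN}$ for the laws of the maximum and minimum of $N$ independent draws from $p$. The support $\mathcal Y_x$ of $p$ has at least two elements, since otherwise there is nothing to compare.

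**Definition 3.1 (Sampling schemes).** Given $x$, the chosen outcome $y^+$ is the maximum of $N$ independent draws from $p$. The rejected outcome $y^-$ is:

- **Best-vs-Random (BR):** a uniformly selected one of the other $N-1$ draws;
- **Best-vs-Worst (BW):** the minimum of the same $N$ draws;
- **Best-vs-Independent (BI):** a fresh draw from $p$;
- **Best-vs-Worst-Independent (BWI):** the minimum of $N$ fresh draws.

A pair with $y^+=y^-$ is a *collision*. As in PBR's proofs, we condition on the absence of a collision within each context. The resulting laws of $(x,y^+,y^-)$ are $P_{\rm BR}$, $P_{\rm BW}$, $P_{\rm BI}$ and $P_{\rm BWI}$.

**Definition 3.2 (Margin, risk and semi-norm).** Let $\sigma(t)=1/(1+e^{-t})$ and $\ell(t)=-\log\sigma(t)$. For rewards $r,s:\mathcal X\times\mathcal Y\to\mathbb R$ and a law $P$ on triplets, set

$$
\Delta_r(x;y,y')=r(x,y)-r(x,y'),\qquad
\mathcal L_P(r)=\mathbb E_P[\ell(\Delta_r)],\qquad
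\|r-s\|_{\Delta,P}=\mathbb E_P[(\Delta_r-\Delta_s)^2].
$$

Following PBR, we take no square root in the last expression.

A class $\mathcal H$ of rewards is *bounded by $B$* if $|r|\le B$ for all $r\in\mathcal H$. Since $\ell'(t)=-\sigma(-t)$ and $\ell''(t)=\sigma(t)\sigma(-t)$,

$$
|\ell'|\le1,\qquad \ell''\ge\sigma_B:=\sigma(2B)\sigma(-2B)\quad\text{on }[-2B,2B]. \tag{1}
$$

Total variation distance is $\operatorname{TV}(P,P')=\frac12\sum_z|P(z)-P'(z)|=1-\sum_z\min\{P(z),P'(z)\}$.

## 4 Characterizing the Learned Reward

We first describe the targets of the independent schemes and then state the main theorem. Proofs are in Appendix A.

### 4.1 Independent Rejected Outcome

**Theorem 4.1 (Identification; PBR, Theorems 4.2 and 4.4).** *The unconstrained minimizers of $\mathcal L_{P_{\rm BI}}$ and $\mathcal L_{P_{\rm BWI}}$ are, respectively, the functions that satisfy*

$$
r^\circ_{\rm BI}(x,y)=\log\frac{P_{\rm BoN}(y\mid x)}{P_{\rm base}(y\mid x)}+c(x),
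\qquad
r^\circ_{\rm BWI}(x,y)=\log\frac{P_{\rm BoN}(y\mid x)}{P_{\rm WoN}(y\mid x)}+c(x)
$$

*for all $x$ and $y\in\mathcal Y_x$, with $c$ arbitrary. Both rank $\mathcal Y_x$ exactly as $r^*$ does.*

### 4.2 Best-vs-Random and Best-vs-Worst

Define

$$
\rho=1-\min_x\,\min\{P_{\rm base}(\max\mathcal Y_x\mid x),\;P_{\rm base}(\min\mathcal Y_x\mid x)\}<1 .
$$

**Theorem 4.2 (Main theorem; PBR, Theorems 4.8 and 4.9, with explicit constants).** *Let $\mathcal H$ be convex and bounded by $B$. Let $r^*_{\rm BR},r^*_{\rm BI},r^*_{\rm BW},r^*_{\rm BWI}$ be any minimizers over $\mathcal H$ of the four population risks. For every $N\ge2$,*

$$
\|r^*_{\rm BR}-r^*_{\rm BI}\|_{\Delta,P_{\rm BR}}\le\frac{16B}{\sigma_B}\cdot\frac1{N+1},
\qquad
\|r^*_{\rm BW}-r^*_{\rm BWI}\|_{\Delta,P_{\rm BW}}\le\frac{16B}{\sigma_B}\,\rho^N .
$$

This implies PBR's bounds $c_B/(N-1)$ and $c_B\rho^N$. Their constants $c_B$ depend on the base distribution through lower bounds on the probability of avoiding a collision. The constant $16B/\sigma_B$ depends on $B$ alone.

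The idea for Best-vs-Random is to draw $Y_0,\dots,Y_N$ and always reject $Y_0$. Choosing the best draw other than $Y_N$ gives BR, and choosing the best draw other than $Y_0$ gives BI. These choices coincide unless $Y_0$ or $Y_N$ beats every other draw.

**Remark (The reference minimizers).** PBR use the same symbol for constrained and unconstrained reference minimizers. Their proof treats $r^*_{\rm BI}$ and $r^*_{\rm BWI}$ as minimizers over $\mathcal H$, as we do. This includes the targets of Theorem 4.1 whenever they belong to $\mathcal H$. The statement cannot be extended to targets outside $\mathcal H$. With one context and two equally likely outcomes, the target margins are $\log(2^N-1)$ and $2\log(2^N-1)$, whereas margins in $\mathcal H$ are at most $2B$.

## 5 Sample Complexity

We next state the finite-sample results, which are proved in Appendix B. For a fixed context, let $F(y)=\sum_{z\le y}p(z)$ and $F^-(y)=F(y)-p(y)$.

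### 5.1 Margin

**Proposition 5.1 (Margins; PBR, Propositions 5.2 and 5.3).** *For $y,y'\in\mathcal Y_x$, put $m(x;y,y')=-\log\min\{p(y),p(y')\}$. At $(x;y,y')$,*

$$
\left|\Delta_{r^\circ_{\rm BI}}-N\log\frac{F(y)}{F(y')}\right|\le m,
\qquad
\left|\Delta_{r^\circ_{\rm BWI}}-N\log\frac{F(y)\,(1-F^-(y'))}{F(y')\,(1-F^-(y))}\right|\le 2m .
$$

### 5.2 Accuracy Bound

Let $Q$ be a test distribution on triplets with $y,y'\in\mathcal Y_x$, and let $M_Q$ be the maximum of $m$ on its support. Accuracy and connectivity are

$$
\operatorname{Acc}_Q(r)=\Pr_Q(\operatorname{sign}\Delta_r=\operatorname{sign}\Delta_{r^*}),
\qquad
\lambda_{\rm conn}=\inf_{f,g\in\mathcal H}\frac{\|f-g\|_{\Delta,P_{\rm BI}}}{\|f-g\|_{\Delta,Q}},
$$

where the infimum is over pairs with nonzero denominator.

For a sample $S=(z_1,\dots,z_n)$ and independent uniform signs $\varepsilon_i$, let $\hat{\mathfrak R}_S(\mathcal G)=\mathbb E_\varepsilon\sup_{g\in\mathcal G}\frac1n\sum_i\varepsilon_ig(z_i)$. With $\mathcal H_{\rm pair}=\{\Delta_r:r\in\mathcal H\}$ and $M_B=\log(1+e^{2B})$, put

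$$
\operatorname{Comp}=\frac1{\sigma_B}\left(\hat{\mathfrak R}_S(\mathcal H_{\rm pair})+M_B\sqrt{\frac{\log(2/\delta)}n}\right).
$$

**Theorem 5.2 (Accuracy; PBR, Theorem 5.7).** *Suppose that $\mathcal H$ is bounded by $B$, that it contains a target $r^\circ_{\rm BI}$, and that $\lambda_{\rm conn}>0$. Let $\hat r$ minimize the empirical BT risk over $\mathcal H$ on $n$ independent triplets from $P_{\rm BI}$. With probability at least $1-\delta$,*

$$
\operatorname{Acc}_Q(\hat r)\ge\sup_{k>0}\left[\Pr_Q\left(\left|\log\frac{F(y)}{F(y')}\right|\ge k+\frac{M_Q}N\right)-\frac{9\operatorname{Comp}}{N^2k^2\lambda_{\rm conn}}\right].
$$

PBR also assume convexity here. As in the realizable bound of Pukdee et al. (2026a), it is not needed.

## 6 Conclusion and Future Work

The convergence of Best-of-$N$ reward learning to its independent counterpart follows from a symmetry of $N+1$ draws, a union bound, and first-order optimality. For Best-vs-Random, the bound is uniform over base distributions, so it does not deteriorate when the top response is very rare. The total variation estimate behind it is optimal up to a factor of two. We have not addressed whether the resulting rate for the minimizers is optimal.

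## A Proofs for Characterizing the Learned Reward

### A.1 Identification

**Proof of Theorem 4.1.** Fix $x$ and $y\in\mathcal Y_x$. By independence of the draws and the mean value theorem, there are $u_y,v_y\in(F^-(y),F(y))$ with

$$
\begin{aligned}
P_{\rm BoN}(y)&=F(y)^N-F^-(y)^N=Np(y)\,u_y^{N-1},\\
P_{\rm WoN}(y)&=(1-F^-(y))^N-(1-F(y))^N=Np(y)\,(1-v_y)^{N-1}.
\end{aligned}
$$

The intervals $(F^-(y),F(y))$ are disjoint and ordered as the outcomes are. So for $a=P_{\rm BoN}$ and either $b=p$ or $b=P_{\rm WoN}$, the ratio $a/b$ is positive and strictly increasing on $\mathcal Y_x$.

A pair of distinct outcomes $y,y'\in\mathcal Y_x$ contributes to the risk a positive multiple of

$$
a(y)b(y')\,\ell(t)+a(y')b(y)\,\ell(-t),\qquad t=\Delta_r(x;y,y'). \tag{2}
$$

This is strictly convex in $t$, and its derivative vanishes when $e^t=\frac{a(y)/b(y)}{a(y')/b(y')}$. Thus $\log(a/b)$ minimizes all contributions at once. Another reward is a minimizer exactly when it has the same margins on each $\mathcal Y_x$. ∎

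### A.2 The main theorem

**Lemma A.1 (Total variation).** $\operatorname{TV}(P_{\rm BR},P_{\rm BI})\le 2/(N+1)$ *and* $\operatorname{TV}(P_{\rm BW},P_{\rm BWI})\le2\rho^N$.

**Proof.** The four laws share their context marginal, so it suffices to fix $x$.

*Best-vs-Random.* We may select the rejected draw uniformly from all $N$ draws, because selecting the winner only adds a collision, which is discarded. By symmetry, we may then always reject the first draw. So let $Y_0,\dots,Y_N$ be independent draws from $p$, and set

$$
Z=\big(\max(Y_0,\dots,Y_{N-1}),\,Y_0\big),\qquad
Z'=\big(\max(Y_1,\dots,Y_N),\,Y_0\big).
$$

Each conditioned on not being a collision, these pairs have laws $P_{\rm BR}(\cdot\mid x)$ and $P_{\rm BI}(\cdot\mid x)$.

Let $E$ be the event $Z\ne Z'$. Let $G$ be the event that $Z=Z'$ and this pair is not a collision. Let $W_i$ be the event that $Y_i$ strictly exceeds all $N$ other draws. The events $W_0,\dots,W_N$ are disjoint and have a common probability $w>0$.

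Outside $W_0\cup W_N$, both maxima equal $\max(Y_0,\dots,Y_N)$, so $Z=Z'$. Each of $W_1,\dots,W_{N-1}$ implies $G$. Therefore

$$
\Pr(E)\le2w,\qquad \Pr(G)\ge(N-1)w .
$$

For either pair, the event that it is not a collision contains $G$ and is contained in $G\cup E$. Hence both conditional laws give each value $z$ mass at least $\Pr(Z=z,\,G)/\Pr(G\cup E)$. Summing over $z$ gives

$$
\operatorname{TV}\le1-\frac{\Pr(G)}{\Pr(G)+\Pr(E)}\le\frac2{N+1}.
$$

*Best-vs-Worst.* A sample of $N$ draws misses $\max\mathcal Y_x$ with probability at most $\rho^N$, and likewise for $\min\mathcal Y_x$. By a union bound, BW and BWI each produce the pair $(\max\mathcal Y_x,\min\mathcal Y_x)$ with probability at least $1-2\rho^N$. Discarding collisions can only raise this probability. Hence $\operatorname{TV}\le2\rho^N$. ∎

**Proof of Theorem 4.2.** Let $(P,P')$ be $(P_{\rm BR},P_{\rm BI})$ or $(P_{\rm BW},P_{\rm BWI})$. Let $r$ and $s$ minimize $\mathcal L_P$ and $\mathcal L_{P'}$ over $\mathcal H$. Put $d=\Delta_r-\Delta_s$, so that $|d|\le4B$.

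The segment between $r$ and $s$ lies in $\mathcal H$. Differentiating each risk along this segment at its own minimizer gives

$$
\mathbb E_P[\ell'(\Delta_r)\,d]\le0\le\mathbb E_{P'}[\ell'(\Delta_s)\,d].
$$

Together with (1), this yields

$$
\begin{aligned}
\sigma_B\,\mathbb E_P[d^2]
&\le\mathbb E_P\big[(\ell'(\Delta_r)-\ell'(\Delta_s))\,d\big]\\
&\le\mathbb E_{P'}[\ell'(\Delta_s)\,d]-\mathbb E_P[\ell'(\Delta_s)\,d]
\;\le\;8B\operatorname{TV}(P,P').
\end{aligned}
$$

Lemma A.1 now gives both bounds. ∎

**Remark (Sharpness of the coupling).** The pair $Z'$ is wrongly ordered exactly on $W_0$, whereas a BR pair never is. Thus the total variation distance is at least $w$. For a uniform base distribution on a growing set, $w\to1/(N+1)$. No bound valid for all base distributions can therefore improve the first part of Lemma A.1 by more than a factor of two.

## B Proofs for Sample Complexity

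**Proof of Proposition 5.1.** If the first draw is $y$ and the others are at most $y$, then the maximum is $y$. If the maximum is $y$, then all draws are at most $y$. Hence $p(y)F(y)^N\le P_{\rm BoN}(y)\le F(y)^N$, that is,

$$
0\le\log\frac{P_{\rm BoN}(y)}{p(y)}-N\log F(y)\le-\log p(y).
$$

Reversing the order gives the same inequalities with $P_{\rm WoN}$ and $1-F^-$ in place of $P_{\rm BoN}$ and $F$. Subtract the values at $y$ and $y'$ and apply Theorem 4.1. ∎

The accuracy bound uses two standard facts (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7).

- Suppose the functions in $\mathcal G$ take values in an interval of length $c$, and $S$ is an i.i.d. sample of size $n$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
$$\mathbb Eg\le\frac1n\sum_ig(z_i)+2\hat{\mathfrak R}_S(\mathcal G)+3c\sqrt{\frac{\log(2/\delta)}{2n}}.$$
- Composing a class with a $1$-Lipschitz function does not increase $\hat{\mathfrak R}_S$.

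**Proof of Theorem 5.2.** Write $P=P_{\rm BI}$ and $s=r^\circ_{\rm BI}$. Since $s$ minimizes each term (2), Taylor's theorem and (1) give

$$
\tfrac{\sigma_B}2\|\hat r-s\|_{\Delta,P}\le\mathcal L_P(\hat r)-\mathcal L_P(s).
$$

The functions $\ell(\Delta_r)-\ell(\Delta_s)$, for $r\in\mathcal H$, take values in $[-M_B,M_B]$. The one with $r=\hat r$ has nonpositive empirical mean. Subtracting a fixed function leaves $\hat{\mathfrak R}_S$ unchanged, so the two facts give, with probability at least $1-\delta$,

$$
\mathcal L_P(\hat r)-\mathcal L_P(s)\le2\hat{\mathfrak R}_S(\mathcal H_{\rm pair})+3\sqrt2\,M_B\sqrt{\frac{\log(2/\delta)}n}\le\tfrac92\,\sigma_B\operatorname{Comp}.
$$

By the definition of connectivity, $\|\hat r-s\|_{\Delta,Q}\le9\operatorname{Comp}/\lambda_{\rm conn}$. For every $k>0$, Markov's inequality then gives

$$
\Pr_Q\big(|\Delta_{\hat r}-\Delta_s|\ge Nk\big)\le\frac{9\operatorname{Comp}}{N^2k^2\lambda_{\rm conn}} .
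$$

If $|\log(F(y)/F(y'))|\ge k+M_Q/N$, then $|\Delta_s|\ge Nk$ by Proposition 5.1. If also $|\Delta_{\hat r}-\Delta_s|<Nk$, then $\Delta_{\hat r}$ has the sign of $\Delta_s$, which by Theorem 4.1 is the sign of $\Delta_{r^*}$. Subtracting the probability that the second condition fails and taking the supremum over $k$ proves the bound. ∎
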